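# A SPECTRAL CRITERION FOR THE UNIFORM ASYMPTOTIC REGULARITY OF GENERALIZED HYBRID MAPPINGS OF ARBITRARY ORDER IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Hieu (2021) proved the strong convergence of a hybrid iteration for uniformly asymptotically regular mappings and presented it as an extension of a theorem on generalized hybrid mappings. We ask when the generalized hybrid inequality itself forces uniform asymptotic regularity, and we answer this in Hilbert spaces for every order $m$. All $m$-generalized hybrid mappings with given coefficients and with a fixed point are uniformly asymptotically regular if and only if an explicit Laurent polynomial has no zero on the unit circle other than $1$. No continuity or convexity is assumed. For an open dense set of coefficients, bounded orbits converge geometrically to fixed points, even in complete metric spaces. As an application, the Hilbert space form of Hieu's iteration converges strongly for every generalized hybrid mapping of order one, provided that a common solution exists.

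**Keywords:** generalized hybrid mapping; generalized mixed equilibrium problem; hybrid iteration process; uniform asymptotic regularity

## 1. Introduction

Let $\Omega$ be a nonempty subset of a real Hilbert space $H$, and let $F(S)$ be the fixed point set of $S:\Omega\to\Omega$. The mapping $S$ is *uniformly asymptotically regular* if $\sup_{x\in U}\|S^{n+1}x-S^nx\|\to0$ for every bounded $U\subset\Omega$. It is *generalized hybrid* (Kocourek et al., 2010) if, for some $\alpha,\beta\in\mathbb R$ and all $x,y\in\Omega$,
$$\alpha\|Sx-Sy\|^2+(1-\alpha)\|x-Sy\|^2\le\beta\|Sx-y\|^2+(1-\beta)\|x-y\|^2.\tag{1.1}$$
Versions of higher order were studied by Maruyama et al. (2011) and Alizadeh and Moradlou (2015).

In 2021, Hieu proved a strong convergence theorem for an iteration built from the powers $S^n$ of a closed, uniformly asymptotically regular, Bregman totally quasi-asymptotically nonexpansive mapping. His Remark 2.2 describes it as an extension of the theorem of Alizadeh and Moradlou (2016) on generalized hybrid mappings. However, $S=-I$ satisfies (1.1) with $(\alpha,\beta)=(1,0)$ and is not asymptotically regular. This raises a question: *for which coefficients does a generalized hybrid inequality imply uniform asymptotic regularity?*

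The closest results known to us concern inequalities of order one. Suzuki (2014) proved asymptotic regularity and convergence of Picard iterates for a class that contains the nonspreading mappings of Hilbert spaces. Related symmetric inequalities were treated by Suzuki and Kikkawa (2015) and Amini-Harandi et al. (2018). Within (1.1), symmetric inequalities correspond to the line $\alpha-\beta=1$, and we claim no priority for asymptotic regularity on that line. Kawasaki (2016) gave sufficient conditions for strong convergence of orbits under first-order inequalities. For order two, ergodic and convergence theorems were obtained by Maruyama et al. (2011) and Djafari Rouhani (2018).

In this paper, we give a necessary and sufficient condition for every order and all real coefficients. It shows that a rotation of the plane is the only obstruction. It is analogous to the theorem of Katznelson and Tzafriri (1986), by which a power-bounded linear operator satisfies $\|T^{n+1}-T^n\|\to0$ exactly when its spectrum meets the unit circle at most in $1$. Our mappings may be discontinuous, and the proof does not use that theorem. Its main part compares variances of an orbit at successive scales, following the idea of oscillation decay in parabolic regularity theory.

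We now fix the notation and collect some auxiliary facts.

**Definition 1.1.** Let $m\ge1$, and let $A(z)=\sum_{k=0}^m\alpha_kz^k$ and $B(z)=\sum_{k=0}^m\beta_kz^k$ be real polynomials with $A(1)=B(1)=1$. A mapping $S:\Omega\to\Omega$ is *$(A,B)$-hybrid*, or $m$-generalized hybrid with these coefficients, if
$$\sum_{k=0}^m\alpha_k\|S^kx-Sy\|^2\le\sum_{k=0}^m\beta_k\|S^kx-y\|^2\quad\text{for all }x,y\in\Omega.\tag{1.2}$$
In a metric space, we use the same definition with squared distances.

**Definition 1.2.** The *symbol* of $(A,B)$ is
$$h(z)=z^{-1}A(z)-B(z).$$
Note that $h(1)=0$. If $h\not\equiv0$, let $r$ be the order of this zero. If $r=2$, then $h(e^{\mathrm i\theta})=\gamma\theta^2+O(\theta^3)$, where
$$\gamma=\tfrac12\Big(\sum_k\beta_kk^2-\sum_k\alpha_k(k-1)^2\Big)\ne0.$$
We consider two conditions.

(R) $h(z)\neq0$ whenever $|z|=1$ and $z\ne1$.

(G) Condition (R) holds, and either $r=1$, or $r=2$ and $\gamma<0$.

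We write $O(x)=\{S^nx:n\ge0\}$. For sequences, $(Ew)(k)=w(k+1)$, $\Delta=E-1$, and $*$ is convolution on $\mathbb Z$. The letter $C$ denotes positive constants depending only on $A$ and $B$. For a sequence $(x_i)$, put
$$D_{ij}=\|x_i-x_j\|^2,\qquad s_{ij}=\sum_{k=0}^m\big(\beta_kD_{i+k,j}-\alpha_kD_{i+k,j+1}\big).$$
If $x_i=S^ix$ and $S$ is $(A,B)$-hybrid, then $s_{ij}\ge0$ for all $i,j\ge0$.

The first lemma is standard.

**Lemma 1.3.** *Let $S$ be an $(A,B)$-hybrid self-mapping of $\Omega\subset H$.*

*(1) If $q\in F(S)$, then $\|Sy-q\|\le\|y-q\|$ for all $y\in\Omega$.*

*(2) Suppose that $y_n\in\Omega$, $y_n\rightharpoonup p$ and $\|S^ky_n-y_n\|\to0$ for $1\le k\le m$. Then $\|Sy-p\|\le\|y-p\|$ for all $y\in\Omega$. In particular, $Sp=p$ if $p\in\Omega$.*

*Proof.* For (1), take $x=q$ in (1.2). For (2), the choice $x=y_n$ gives $\|y_n-Sy\|^2-\|y_n-y\|^2\le o(1)$. The left side tends to $\|p-Sy\|^2-\|p-y\|^2$. □

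**Lemma 1.4.** *For $n\ge3$ and $\ell=2^n$, there are a probability sequence $\mu_n$ and a real sequence $\rho_n$ on $\mathbb Z$ such that*

*(1) $C^{-1}\le\ell(1+|k|/\ell)^4\mu_n(k)\le C$ and $|\Delta\mu_n|\le C\ell^{-1}\mu_n$;*

*(2) $\rho_n*\mu_n=\mu_n$ and $|\Delta^j\rho_n|\le C\ell^{-j}\mu_{n+1}$ for $0\le j\le m$.*

*Proof.* Put
$$\Psi(u)=\Big(\frac{\sin(u+\mathrm i)\sin(u-\mathrm i)}{u^2+1}\Big)^2=\Big(\frac{\sin^2u+\sinh^21}{u^2+1}\Big)^2.$$
On $\mathbb R$, this function is comparable to $(1+|u|)^{-4}$ and satisfies $|\Psi'|\le C\Psi$. Hence $\mu_n(k)=\Psi(k/\ell)/\sum_j\Psi(j/\ell)$ satisfies (1).

Since $\Psi$ is entire of exponential type $4$, its Fourier transform is supported in $[-4,4]$. Choose a real Schwartz function $\Phi$ whose Fourier transform equals $1$ on $[-4,4]$ and vanishes outside $[-5,5]$. Put $\rho_n(k)=\ell^{-1}\Phi(k/\ell)$. Poisson summation gives $\rho_n*\mu_n=\mu_n$. Finally, $|\Delta^j\rho_n(k)|\le C\ell^{-j-1}(1+|k|/\ell)^{-4}$, which gives (2). □

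For the application, $\Omega$ will be closed and convex, $\varphi:\Omega\to\mathbb R$ convex and lower semicontinuous, and $\psi:\Omega\to H$ continuous and monotone. The bifunction $f:\Omega\times\Omega\to\mathbb R$ will satisfy, for all $u,v,w\in\Omega$:

(C1) $f(u,u)=0$;

(C2) $f(u,v)+f(v,u)\le0$;

(C3) $\limsup_{t\downarrow0}f(tw+(1-t)u,v)\le f(u,v)$;

(C4) $f(u,\cdot)$ is convex and lower semicontinuous.

Then $\Theta(u,v)=f(u,v)+\langle\psi(u),v-u\rangle+\varphi(v)-\varphi(u)$ also satisfies (C1)–(C4). The generalized mixed equilibrium problem has the solution set
$$GMEP(f,\varphi,\psi)=\{u\in\Omega:\Theta(u,v)\ge0\text{ for all }v\in\Omega\}.$$

**Lemma 1.5** (Combettes & Hirstoaga, 2005, Lemma 2.12). *Under these assumptions, each $z\in H$ determines a unique $\operatorname{Res}z\in\Omega$ such that*
$$\Theta(\operatorname{Res}z,v)+\langle\operatorname{Res}z-z,v-\operatorname{Res}z\rangle\ge0\quad\text{for all }v\in\Omega.$$
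*The mapping $\operatorname{Res}$ is firmly nonexpansive, and its fixed point set is the closed convex set $GMEP(f,\varphi,\psi)$.*

## 2. Main results

**Theorem 2.1.** *For $A,B$ as in Definition 1.1, the following statements are equivalent.*

*(1) Condition (R) holds.*

*(2) There is a sequence $\varepsilon_n\to0$, depending only on $A$ and $B$, such that*
$$\|S^{n+1}x-S^nx\|\le\varepsilon_n\operatorname{diam}O(x)\tag{2.1}$$
*for every $(A,B)$-hybrid self-mapping $S$ of a subset of a Hilbert space and every $x$ with bounded orbit.*

*(3) Every $(A,B)$-hybrid self-mapping of a subset of a Hilbert space that has a fixed point is uniformly asymptotically regular.*

*Moreover, if (G) holds, then one can take $\varepsilon_n=Ce^{-cn}$ with $c=c(A,B)>0$, and this estimate is valid in every metric space.*

*Proof.* The proof has seven steps.

**Step 1.** *Statement (2) implies (3), and (3) implies (1).*

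If $q\in F(S)$, then $\operatorname{diam}O(x)\le2\|x-q\|$ by Lemma 1.3(1). So (2) implies (3).

Suppose that $h(\zeta)=0$, where $|\zeta|=1$ and $\zeta\ne1$. Let $Sx=\zeta x$ on the closed unit disc of $\mathbb C=\mathbb R^2$. The right side of (1.2) minus its left side equals $2\operatorname{Re}(h(\zeta)x\bar y)=0$. Thus $S$ is $(A,B)$-hybrid and fixes $0$, while $|S^{n+1}x-S^nx|=|\zeta-1||x|$. So (3) fails.

**Step 2.** *Condition (G) gives the geometric estimate in metric spaces.*

By (G), we can write $-h=\pi h_1$, where $\pi(z)$ is one of
$$1-z,\qquad 1-z^{-1},\qquad 2-z-z^{-1},$$
and $h_1$ is a real Laurent polynomial without zeros on the unit circle such that $h_1(1)>0$. When $r=1$, we choose between the first two factors to obtain this sign. Near the circle, $1/h_1(z)=\sum_jc_jz^j$ with real, exponentially decaying coefficients.

For $0<\lambda<1$, put $Y(u)=\lambda^{|u|}$ and $W(u)=\sum_jc_jY(u-j)$. Then
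$$\Big|\lambda^{-|u|}W(u)-\frac1{h_1(1)}\Big|\le\sum_j|c_j|(\lambda^{-|j|}-1)\longrightarrow0\quad\text{as }\lambda\uparrow1,$$
uniformly in $u$. Fix $\lambda$ so that $0\le W\le CY$.

Let $G=-h(E^{-1})W=\pi(E^{-1})Y$. The sum $\pi(z)+\pi(z^{-1})$ is $2-z-z^{-1}$ or twice this expression. Since $Y$ is even, we get
$$G(u)+G(-u)\le-2\delta\lambda^{|u|}\quad(u\neq0),\qquad\text{where }\delta=\tfrac12(\lambda+\lambda^{-1}-2)>0.\tag{2.2}$$

Let $x_i=S^ix$ be a bounded orbit in a metric space with distance $d$, and put $\Lambda=(\operatorname{diam}O(x))^2$. Set $D_{ij}=d(x_i,x_j)^2$ for $i,j\ge0$ and $D_{ij}=0$ for all other $(i,j)\in\mathbb Z^2$. Then $s_{ij}$ can be negative only if $-m\le\min(i,j)\le-1$, and always $s_{ij}\ge-C\Lambda$.

For $0<c\le1$, define
$$\omega_{ij}=e^{-c|i+j-2n|},\qquad\Sigma=\sum_{i,j\in\mathbb Z}W(i-j)\,\omega_{ij}\,s_{ij}.$$
The series converges absolutely. A bounded shift of the indices multiplies $\omega_{ij}$ by $1+O(c)$. Collecting the coefficient of each $D_{ij}$, we therefore get
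$$\Sigma=\sum_{i,j}D_{ij}\,\omega_{ij}\big(G(i-j)+O(c\lambda^{|i-j|})\big).$$
Both $D$ and $\omega$ are symmetric, and $D_{ii}=0$. By (2.2), we can fix $c=c(A,B)$ so small that $\lambda e^c<1$ and
$$\Sigma\le-\frac\delta2\sum_{i,j}D_{ij}\,\omega_{ij}\,\lambda^{|i-j|}\le-C^{-1}D_{n,n+1}.$$

If $\min(i,j)<0$, then $i+j\le|i-j|$, so $\omega_{ij}\le e^{-2cn}e^{c|i-j|}$. Hence
$$\Sigma\ge-C\Lambda e^{-2cn}\sum_{u\in\mathbb Z}(\lambda e^c)^{|u|}.$$
The two bounds give $D_{n,n+1}\le C\Lambda e^{-2cn}$. This proves the last assertion of the theorem. It also proves that (1) implies (2) when $r=1$.

In Steps 3–6, we assume (R) and $r\ge2$. We consider a *two-sided* sequence in a Hilbert space such that
$$\|x_i\|\le1\quad\text{and}\quad s_{ij}\ge0\qquad\text{for all }i,j\in\mathbb Z,\tag{2.3}$$
and we prove that it is constant.

**Step 3.** *For every interval $I$ of $N$ integers and every $k\in\mathbb Z$,*
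$$\bar D(k):=\frac1N\sum_{t\in I}D_{t+k,t}\le C|k|N^{-1/r}.\tag{2.4}$$

Let $L=\lceil N^{1/r}\rceil$, so that $1/N\le CL^{-r}$. Put $\bar s(k)=N^{-1}\sum_{t\in I}s_{t+k,t}\ge0$. Shifting $I$ by one changes these bounded averages by $O(1/N)$. Thus, uniformly in $k$,
$$\bar s(k)=-h(E)\bar D(k)+O(L^{-r}).\tag{2.5}$$

Fix a smooth, compactly supported function $\chi\ge0$ with $\chi\ge1$ on $[0,1]$. Multiply (2.5) by $\chi((k-k_0)/L)$ and sum by parts. Since $(z-1)^r$ divides $h$, applying $h(E^{-1})$ to this weight gives a sequence of size $O(L^{-r})$, supported on $O(L)$ points. Therefore $\sum_{k\in J}\bar s(k)\le CL^{1-r}$ for every interval $J$ of $L$ integers. By (2.5) again,
$$\sum_{k\in J}|h(E)\bar D(k)|\le CL^{1-r}.$$
By (R), the Laurent coefficients of $(z-1)^r/h(z)$ on the unit circle are absolutely summable. It follows that
$$\sum_{k\in J}|\Delta^{j+1}\bar D(k)|\le CL^{-j}\quad\text{for every such }J\tag{2.6}$$
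holds with $j=r-1$.

We now lower $j$, as in the Landau–Kolmogorov inequality. Suppose that (2.6) holds for some $1\le j\le r-1$. Then $\Delta^j\bar D$ oscillates by at most $CL^{-j}$ on each interval of $rL$ integers. Moreover,
$$L^{-j}(1+E+\dots+E^{L-1})^j\Delta^j\bar D=L^{-j}(E^L-1)^j\bar D=O(L^{-j}).$$
The left side is a convex combination of values of $\Delta^j\bar D$ on such an interval. Hence $\sup|\Delta^j\bar D|\le CL^{-j}$, which gives (2.6) for $j-1$. At $j=1$ we obtain $\sup|\Delta\bar D|\le C/L$. Since $\bar D(0)=0$, this proves (2.4).

**Step 4.** *Local variances are almost decreasing in time.*

For $n\ge3$, put $\ell=2^n$ and $\nu_n=\mu_3*\dots*\mu_n$. By Lemma 1.4, $\nu_n$ is a strictly positive probability sequence with
$$\sum_k|k|\nu_n(k)\le C\ell,\qquad|\Delta\nu_n|\le C\ell^{-1}\nu_n.\tag{2.7}$$
Define $y^n=\nu_n*x$ and
$$V^n_t=\sum_k\nu_n(k)\|x_{t-k}-y^n_t\|^2=\frac12\sum_{k,l}\nu_n(k)\nu_n(l)D_{t-k,t-l},$$
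$$Q^n_t=\sum_k\mu_{n+1}(k)\|y^n_{t-k}-y^{n+1}_t\|^2,\qquad M_n=\sup_tV^n_t\le1.$$
Since $V^n=\nu_n*\|x\|^2-\|y^n\|^2$ and $Q^n=\mu_{n+1}*\|y^n\|^2-\|y^{n+1}\|^2$, we have
$$V^{n+1}=\mu_{n+1}*V^n+Q^n.\tag{2.8}$$
We claim that, for all $u\le t$,
$$V^n_t\le V^n_u+C\ell^{-1}M_n+C\ell^{-r}\sum_{v=u}^{t-1}Q^n_v.\tag{2.9}$$

We omit the superscript $n$ while proving this. We have $\Delta y_t=\sum_k\Delta\nu_n(k)(x_{t-k}-y_t)$. So (2.7) and the Cauchy–Schwarz inequality give
$$|V_{t+1}-V_t|\le C\ell^{-1}M_n,\qquad\|\Delta y_t\|^2\le C\ell^{-2}M_n.\tag{2.10}$$
Also $y=\rho_n*y$, and $\Delta^j\rho_n$ has sum zero for $j\ge1$. Thus $\Delta^jy_t=\sum_k\Delta^j\rho_n(k)(y_{t-k}-y_t^{n+1})$. Lemma 1.4(2) now gives the Bernstein-type estimate
$$\|\Delta^jy_t\|^2\le C\ell^{-2j}Q_t\qquad(1\le j\le m).\tag{2.11}$$

Next, average the inequalities $s_{t-k,t-l}\ge0$ with the weights $\nu_n(k)\nu_n(l)$. Using
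$$\sum_{k,l}\nu_n(k)\nu_n(l)D_{i-k,j-l}=V_i+V_j+\|y_i-y_j\|^2,$$
we obtain
$$\Delta\big(P(E)V\big)_t\le\Gamma_t:=\sum_k\big(\beta_k\|y_{t+k}-y_t\|^2-\alpha_k\|y_{t+k}-y_{t+1}\|^2\big),\tag{2.12}$$
where the polynomial $P$ is defined by $(z-1)P(z)=A(z)-B(z)+z-1$. Since $r\ge2$, we have $P(1)=h'(1)+2=2$.

The expression $\Gamma_t$ is a linear combination of the products $\langle\Delta y_{t+k},\Delta y_{t+l}\rangle$ with $0\le k,l<m$. Call two such combinations equivalent if they differ by $R_{t+1}-R_t$, where $R_t$ is another such combination. Each product is equivalent to $\langle\Delta y_{t+|k-l|},\Delta y_t\rangle$. Furthermore, $\|\Delta^jy_t\|^2$ is equivalent to a nonzero multiple of $\langle\Delta y_{t+j-1},\Delta y_t\rangle$ plus products with smaller lags. Solving this triangular system gives an identity
$$\Gamma_t=\sum_{j=1}^me_j\|\Delta^jy_t\|^2+R_{t+1}-R_t.$$
It is valid for every sequence $y$, and its coefficients depend only on $A$ and $B$.

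Test this identity on $y_t=e^{\mathrm it\theta}$. Then $R_t$ is constant, so
$$\sum_je_j|e^{\mathrm i\theta}-1|^{2j}=2\operatorname{Re}h(e^{\mathrm i\theta})=O(|\theta|^r).$$
Hence $e_j=0$ whenever $2j<r$. For our sequence $y$, (2.11) therefore gives
$$\Gamma_t\le C\ell^{-r}Q_t+R_{t+1}-R_t.$$
By (2.10), $|R_t|\le C\ell^{-2}M_n$ and $|P(E)V_t-2V_t|\le C\ell^{-1}M_n$. Summing (2.12) from $u$ to $t-1$ proves (2.9).

**Step 5.** *The limit $M=\lim_nM_n$ exists, and $M_{n_0}\le CM$ for some $n_0$.*

Put $K=\lceil\ell^{3/2}\rceil$. By (2.8), $Q^n\le M_{n+1}$. Since $r\ge2$, (2.9) gives
$$V^n_u\ge V^n_t-C\ell^{-1/2}(M_n+M_{n+1})\qquad(t-2K\le u\le t).$$
Also $\sum_{|k|>K}\mu_{n+1}(k)\le C\ell^{-3/2}$. Applying (2.8) at time $t-K$, we get
$$M_{n+1}\ge\sum_{|k|\le K}\mu_{n+1}(k)V^n_{t-K-k}\ge V^n_t-C\ell^{-1/2}(M_n+M_{n+1}).$$
Take the supremum over $t$. For all $n$ from some $n_0$ on, it follows that
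$$M_n\le(1+C2^{-n/2})M_{n+1}.$$
So $M_n\prod_{j=n_0}^{n-1}(1+C2^{-j/2})$ is nondecreasing and bounded. The infinite product converges, and both assertions follow.

**Step 6.** *Every sequence satisfying (2.3) is constant.*

Fix an integer $T\ge1$. For each $n$, put $N=T\ell^r$ and $\eta_t=M_n-V^n_t\ge0$. Choose $t_n$ with $\eta_{t_n}\le1/n$, and let $I_n=\{t_n-N+1,\dots,t_n\}$.

Since $0\le V^n\le1$, shifting an interval by $k$ changes the sum of $V^n$ over it by at most $|k|$. The first moment of $\mu_{n+1}$ is $O(\ell)$. So (2.8) gives, for $u\in I_n$,
$$\sum_{v=u}^{t_n-1}Q^n_v\le\sum_{v=u}^{t_n-1}\eta_v+N|M_{n+1}-M_n|+C\ell.$$
Substituting this into (2.9), we obtain
$$\eta_u\le\delta_n+C\ell^{-r}\sum_{v=u}^{t_n-1}\eta_v,\qquad\text{where }\delta_n=\frac1n+\frac C\ell+CT|M_{n+1}-M_n|.$$
By Step 5, $\delta_n\to0$. For large $n$, the term $v=u$ can be absorbed into the left side. The discrete Gronwall inequality, applied backwards from $t_n$, then yields
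$$\max_{u\in I_n}\eta_u\le2\delta_ne^{2CT}\longrightarrow0.$$
Thus the average of $V^n$ over $I_n$ tends to $M$.

On the other hand, (2.4) applied to translates of $I_n$, together with (2.7), gives
$$\frac1N\sum_{t\in I_n}V^n_t\le CN^{-1/r}\sum_{k,l}\nu_n(k)\nu_n(l)|k-l|\le CT^{-1/r}.$$
Hence $M\le CT^{-1/r}$ for every $T$, so $M=0$. By Step 5, $V^{n_0}\equiv0$. Since $\nu_{n_0}$ is strictly positive, all the $x_i$ coincide.

**Step 7.** *Statement (1) implies (2) when $r\ge2$.*

Let $\varepsilon_n$ be the supremum of $\|x_{n+1}-x_n\|$ over all Hilbert space sequences $(x_i)_{i\ge0}$ of diameter at most $1$ such that $s_{ij}\ge0$ for $i,j\ge0$. By scaling, (2.1) holds with this $\varepsilon_n$.

Suppose that $\varepsilon_n\not\to0$. Then there are $\varepsilon>0$, integers $n_k\to\infty$, and such sequences $x^{(k)}$ with $\|x^{(k)}_{n_k+1}-x^{(k)}_{n_k}\|\ge\varepsilon$. Put
$$\xi^{(k)}_i=x^{(k)}_{n_k+i}-x^{(k)}_{n_k}\qquad(i\ge-n_k).$$
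Along a subsequence, $\langle\xi^{(k)}_i,\xi^{(k)}_j\rangle$ converges for all $i,j\in\mathbb Z$. The limit is a positive semidefinite kernel, so it is the Gram matrix of a two-sided sequence $(\xi_i)$ in a Hilbert space. This sequence satisfies (2.3), and $\|\xi_1-\xi_0\|\ge\varepsilon$. This contradicts Step 6. □

The first consequence is that the orbits converge without any averaging.

**Corollary 2.2.** *Let $S:\Omega\to\Omega$ be $(A,B)$-hybrid, and let $O(x)$ be bounded.*

*(1) If (R) holds and $\Omega$ is a weakly closed subset of a Hilbert space, then $S^nx$ converges weakly to a fixed point of $S$.*

*(2) If (G) holds and $\Omega$ is a complete metric space, then there is $p\in F(S)$ with $d(S^nx,p)\le Ce^{-cn}\operatorname{diam}O(x)$.*

*Proof.* (1) By Theorem 2.1 and Lemma 1.3(2), each weak cluster point $p$ of the orbit is a fixed point. So $\|S^nx-p\|$ is nonincreasing. For two such points $p,p'$, the sequence $\langle S^nx,p-p'\rangle$ therefore converges. This forces $p=p'$.

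(2) Summing the geometric estimate gives a limit $p$ with the stated bound. Apply (1.2) to the pair $(S^nx,p)$ and let $n\to\infty$. This gives $d(p,Sp)^2\le0$. □

**Remark 2.3.** (1) For (1.1), the symbol is $h(z)=z^{-1}(1-z)(1-\alpha+\beta z)$. Hence (R) holds exactly when $\alpha+\beta\ne1$. In that case (G) holds unless $\alpha-1=\beta>0$.

(2) For $m=2$, we have $h(z)=z^{-1}(1-z)(\alpha_0+\sigma z+\beta_2z^2)$, where $\sigma=\alpha_0+\alpha_1-\beta_0$. Hence (R) fails exactly when $\alpha_1+\beta_1=1$, or when $\alpha_0=\beta_2$ and $|\sigma|<2|\beta_2|$.

(3) For every $m$, the affine map $(A,B)\mapsto(A(z)-zB(z))/(1-z)$ is onto the real polynomials of degree at most $m$. Those without zeros on the unit circle form an open dense set. So (G) holds on an open dense set of coefficients.

We return to the iteration of Hieu (2021). Its Hilbert space form, with $g=\frac12\|\cdot\|^2$ and zero error terms, starts from $z_1\in\Omega_1=\Omega$ and reads
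$$\begin{cases}u_n=a_nz_n+(1-a_n)S^nz_n,\qquad v_n=\operatorname{Res}z_n,\\ w_n=b_nu_n+(1-b_n)S^nv_n,\\ \Omega_{n+1}=\{u\in\Omega_n:\|u-w_n\|\le\|u-z_n\|\},\\ z_{n+1}=P_{\Omega_{n+1}}z_1.\end{cases}\tag{2.13}$$

**Corollary 2.4.** *Let $\Omega,f,\varphi,\psi$ be as in Lemma 1.5. Let $S:\Omega\to\Omega$ be $(A,B)$-hybrid, where either (R) holds or $m=1$. Suppose that $\mathcal F=F(S)\cap GMEP(f,\varphi,\psi)\neq\varnothing$. If $a_n,b_n\in[0,1]$, $a_n\to1$ and $\limsup_nb_n<1$, then the sequence $(z_n)$ defined by (2.13) converges strongly to $P_{\mathcal F}z_1$.*

*Proof.* We begin with the usual shrinking projection argument. Both $S$ and $\operatorname{Res}$ are quasi-nonexpansive. So $\mathcal F$ is closed and convex, and $\|w_n-q\|\le\|z_n-q\|$ for $q\in\mathcal F$. Thus every $\Omega_n$ is a closed convex set containing $\mathcal F$. Consequently,
$$\|z_n-z_1\|\le\operatorname{dist}(z_1,\mathcal F),\qquad\|z_k-z_n\|^2\le\|z_k-z_1\|^2-\|z_n-z_1\|^2\quad(k\ge n).$$
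Hence $z_n\to p\in\Omega$, and it suffices to show that $p\in\mathcal F$.

Since $z_{n+1}\in\Omega_{n+1}$, we have $w_n\to p$. The conditions on $a_n$ and $b_n$ then give $u_n\to p$ and $S^nv_n\to p$. For $q\in\mathcal F$, firm nonexpansiveness yields
$$\|v_n-z_n\|^2\le\|z_n-q\|^2-\|v_n-q\|^2\le\|z_n-q\|^2-\|S^nv_n-q\|^2\longrightarrow0.$$
So $v_n\to p$ and $\operatorname{Res}p=p$. If (R) holds, then Theorem 2.1 lets us apply Lemma 1.3(2) to $y_n=S^nv_n$, and we get $Sp=p$.

It remains to consider (1.1) with $\alpha+\beta=1$. We claim that $S$ is then nonexpansive. Adding (1.1) to the same inequality with $x$ and $y$ interchanged gives
$$\alpha\big(\|Sx-Sy\|^2-\|x-y\|^2\big)\le0.$$
This settles the case $\alpha>0$.

If $\alpha=0$, then $\|x-Sy\|\le\|Sx-y\|$. Taking $y=Sx$ gives $S^2=I$, and replacing $x$ by $Sx$ proves the claim.

If $\alpha<0$, then $S$ does not decrease distances. Along any orbit, (1.1) gives
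$$\beta D_{n,n+2}\le|\alpha|(D_{n+1,n+2}-D_{n,n+1}).$$
The orbit is bounded and $\beta>0$, so the nondecreasing sequence $D_{n,n+2}$ is summable and hence zero. Thus $S^2=I$ and $S$ is an isometry. The claim is proved.

Finally, $\|S^np-p\|\le\|p-v_n\|+\|S^nv_n-p\|\to0$, and continuity gives $Sp=p$. □

The last example shows that the sign of $\gamma$ in (G) is essential. For coefficients satisfying (R) with $r\le2$, condition (G) is therefore necessary and sufficient for all bounded orbits in Hilbert spaces to converge in norm.

**Example 2.5.** Suppose that $r=2$ and $\gamma>0$. For a large integer $N$, define unit vectors in $L^2(0,\infty)$ by
$$x_n(u)=\sqrt{2(n+N)}\,e^{-(n+N)u}\qquad(n\ge0).$$
With $I=i+N$ and $J=j+N$, we have
$$\langle x_i,x_j\rangle=K(I,J):=\frac{2\sqrt{IJ}}{I+J}.$$
Thus $x_n\rightharpoonup0$, and $\Omega=\{0\}\cup\{x_n:n\ge0\}$ is weakly compact. Define $S0=0$ and $Sx_n=x_{n+1}$. The orbit of $x_0$ does not converge in norm. We check that $S$ is $(A,B)$-hybrid.

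If $x=0$ or $y=0$, then (1.2) is an equality. For the other pairs we need $s_{ij}\ge0$. Put $\tau=\min(I,J)$. Differentiating $\log K$ shows that the derivatives of $K$ of order $l\le3$ are $O(K\tau^{-l})$. Since $A'(1)-B'(1)=1$, Taylor's formula gives
$$\frac{s_{ij}}2=\sum_k\big(\alpha_kK(I+k,J+1)-\beta_kK(I+k,J)\big)=K\,\frac{(I-J)^2}{2IJ(I+J)}+Z(I,J)+O(K\tau^{-3}).$$
The first term on the right is $K_I+K_J$, and
$$Z=\tfrac12\sum_k\alpha_k(k^2K_{II}+2kK_{IJ}+K_{JJ})-\tfrac12\sum_k\beta_kk^2K_{II}=O(K\tau^{-2}).$$
On the diagonal, $K_{II}=K_{JJ}=-K_{IJ}=-1/(4I^2)$, so $Z(I,I)=\gamma/(4I^2)$. By homogeneity and continuity, there is $\epsilon>0$, independent of $N$, such that $Z\ge\gamma/(8\tau^2)$ whenever $\max(I,J)\le(1+\epsilon)\tau$. For the remaining pairs, the first term is at least $C^{-1}K/\tau$. In both cases, $s_{ij}\ge0$ once $N$ is large enough.

## 3. Conclusion

In Hilbert spaces, a generalized hybrid inequality of any order forces uniform asymptotic regularity of all its self-mappings with a fixed point exactly when its symbol has no zero on the unit circle other than $1$. Under the generic condition (G), bounded orbits converge geometrically, even in complete metric spaces. The Hilbert space form of Hieu's iteration converges for every generalized hybrid mapping of order one for which a common solution exists, with no closedness or regularity hypothesis.

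Outside (G), the proof gives a uniform rate but not an explicit one. We have not decided norm convergence of orbits when $r\ge3$, and the domain in Example 2.5 is not convex. The analogous question for Bregman distances is not treated here.

## REFERENCES

Alizadeh, S., & Moradlou, F. (2015). Weak and strong convergence theorems for $m$-generalized hybrid mappings in Hilbert spaces. *Topol. Methods Nonlinear Anal., 46*(1), 315-328.

Alizadeh, S., & Moradlou, F. (2016). A strong convergence theorem for equilibrium problems and generalized hybrid mappings. *Mediterr. J. Math., 13*(1), 379-390.

Amini-Harandi, A., Fakhar, M., & Hajisharifi, H. R. (2018). Approximate fixed points of $\alpha$-nonexpansive mappings. *J. Math. Anal. Appl., 467*(2), 1168-1173.

Combettes, P. L., & Hirstoaga, S. A. (2005). Equilibrium programming in Hilbert spaces. *J. Nonlinear Convex Anal., 6*(1), 117-136.

Djafari Rouhani, B. (2018). Ergodic and fixed point theorems for sequences and nonlinear mappings in a Hilbert space. *Demonstr. Math., 51*, 27-36.

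Hieu, N. T. (2021). Strong convergence of a hybrid iteration for a generalized mixed equilibrium problem and a Bregman totally quasi-asymptotically nonexpansive mapping in Banach spaces. *Ho Chi Minh City University of Education Journal of Science, 18*(9), 1620-1637.

Katznelson, Y., & Tzafriri, L. (1986). On power bounded operators. *J. Funct. Anal., 68*, 313-328.

Kawasaki, T. (2016). On convergence of orbits to a fixed point for widely more generalized hybrid mappings. *Nihonkai Math. J., 27*, 89-97.

Kocourek, P., Takahashi, W., & Yao, J. C. (2010). Fixed point theorems and weak convergence theorems for generalized hybrid mappings in Hilbert spaces. *Taiwanese J. Math., 14*(6), 2497-2511.

Maruyama, T., Takahashi, W., & Yao, M. (2011). Fixed point and mean ergodic theorems for new nonlinear mappings in Hilbert spaces. *J. Nonlinear Convex Anal., 12*, 185-197.

Suzuki, T. (2014). Fixed point theorems for a new nonlinear mapping similar to a nonspreading mapping. *Fixed Point Theory Appl., 2014*, Article 47.

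Suzuki, T., & Kikkawa, M. (2015). Fixed point theorems for new nonlinear mappings satisfying Condition (CC). *Linear Nonlinear Anal., 1*, 37-52.
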